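\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ep}{\varepsilon}
\newcommand{\lam}{\lambda}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\tb}{\widetilde{b}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\vr}{\mathrm{vr}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Var}{\mathrm{Var}}

\title{A Sharp Theory of Concave Regularization\\ for Arbitrary and Correlated Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analysis of concave penalized least squares rests on controlling how much noise the global solution can fit. We determine this amount exactly for the worst design. For every concave penalty there is an explicit function $F$, built from the threshold levels of the multiples of the penalty, such that the minimum penalized loss at noise level $\sigma$ is at least $F(\sigma)-o(1)$ for every column-normalized design with $p\gg n$. Gaussian designs attain the bound. The proof uses a new nonasymptotic inequality for the entropy power of a sum of dependent discrete vectors, whose two extreme cases are Shannon's rate-distortion bound and an entropy form of Urysohn's inequality. We then obtain the exact limits of the minimum loss, the residual and the prediction error of the global solution for Gaussian designs with any covariance matrix of subpolynomial condition number. No null consistency, sparse convexity or minimum signal condition is needed. As a by-product we find the asymptotically largest volume of the $q$-convex hull of $p$ unit vectors, $0<q<1$.
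\end{abstract}

\section{Introduction}

Consider the linear model
\begin{equation}\label{model}
y=X\beta+\ep,\qquad \ep\sim N(0,\sigma^2I_n),
\end{equation}
where $X$ has columns $x_1,\ldots,x_p\in\R^n$ and $p$ is much larger than $n$. We study global minimizers of
\begin{equation}\label{loss}
L(b)=\frac1{2n}\|y-Xb\|_2^2+R(b),\qquad R(b)=\sum_{j=1}^p\rho(b_j),
\end{equation}
where $\rho(t)$ is nondecreasing and concave in $|t|$. This class contains the $\ell_0$ penalty, the Lasso, the bridge penalties, the SCAD \cite{FanLi}, the MCP \cite{MCP} and the capped-$\ell_1$ penalty \cite{Multi}.

Zhang and Zhang \cite{ZZ} based their theory of these minimizers on two hypotheses. The first, null consistency, says that slightly inflated noise cannot be fitted at a profit. The second is a regularity condition on $X$, which Gaussian designs with a well-conditioned covariance satisfy when $\|\beta\|_0(\ln p)/n$ is below a small constant. Both are sufficient conditions, and we ask for the exact statement behind each. How much noise can a given concave penalty fit, if the design is chosen to fit as much as possible? What does the global solution do under a correlated Gaussian design when $\|\beta\|_0\ln(p/n)/n$ is an arbitrary constant? One function of one variable answers both questions.

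\section{Survey of Related Results}

\subsection{Terminologies}

For $v,w\in\R^n$ we write $\langle v,w\rangle_n=v^\top w/n$ and $\|w\|_n^2=\langle w,w\rangle_n$. For $b\in\R^p$, $\|b\|_\Sigma^2=b^\top\Sigma b$, and $b_A$ agrees with $b$ on $A$ and vanishes elsewhere. The volume radius of a set $A\subset\R^n$ is $\vr(A)=\vol(A)^{1/n}/\sqrt{2\pi e}$. By Stirling's formula, the ball $\{\|w\|_n\le r\}$ has volume radius $(1+o(1))r$.

Entropy and mutual information are denoted by $H$ and $I$ and are measured in nats. A random vector $w\in\R^n$ with differential entropy $\mathsf h(w)$ has entropy power $N(w)=e^{2\mathsf h(w)/n}/(2\pi e)$. If $w$ is uniform on $A$, then $N(w)=\vr(A)^2$.

\begin{definition}
\begin{itemize}
\item[(a)] The design is normalized if $\max_j\|x_j\|_n\le1$.
\item[(b)] The threshold level of $\rho$ is $\inf_{t>0}\{t/2+\rho(t)/t\}$, as in \cite{ZZ}.
\item[(c)] The value function of the design is
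\[
V_X(w)=\inf_b\big\{\|w-Xb\|_n^2/2+R(b)\big\}.
\]
Thus $\inf L=V_X(y)$, and the $\eta$ null consistency of \cite{ZZ} means $V_X(\ep/\eta)=\|\ep/\eta\|_n^2/2$.
\item[(d)] A global solution is any estimator $\hb$ with $L(\hb)\le\inf L+o_P(1)$.
\end{itemize}
\end{definition}

\subsection{Previous Results}

Error bounds of the optimal order are known for global solutions \cite{ZZ} and for various local solutions \cite{MCP,Multi,LW,FZ}. Once the penalty level exceeds a multiple of the universal level, global solutions have prediction bounds that need no lower eigenvalue condition \cite{ZZ,She}, whereas local solutions can fail \cite{ZWJ}. These results give rates under sufficient conditions. They do not describe the solution once it starts to fit noise.

Exact limits are known for convex penalties \cite{BM,TAH}, including the Lasso with a general Gaussian covariance \cite{CMW}. For nonconvex penalties there are replica predictions, for example \cite{Zheng}. Vilucchio et al.\ \cite{Vil} prove the replica symmetric formula for independent Gaussian entries and $p\asymp n$, assuming weak convexity, a Lipschitz proximal map and the replicon stability condition. These assumptions exclude the $\ell_0$ and bridge penalties. In the regime $n\asymp\|\beta\|_0\ln(p/n)$ and for independent entries, sharp transitions are known for binary signals \cite{GZ,RXZ} and for Bayesian message passing \cite{Tak}. Our concern is with arbitrary and with correlated designs.

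For arbitrary designs, sharp bounds on the fit to pure noise are known at the two ends of the concave family. For the $\ell_0$ penalty they follow from rate-distortion theory \cite{FRGR,JK}. For the $\ell_1$ penalty they follow from the Gaussian maximal inequality, and they correspond to volume bounds for polytopes with few vertices \cite{BF,CP,Glu}. For $q$-convex hulls, estimates up to constant factors can be found in \cite{GL}. Greedy encoding with a Gaussian dictionary attains the rate-distortion bound \cite{VST}; see also \cite{JK,RV}. Our upper bound adapts that idea. I am not aware of a sharp lower bound that covers all designs and all concave penalties.

\section{High-Level Description of Main Results}

Suppose the residual has size $u$. Let $\tau(u)\ge1$ be the least factor by which the penalty must be multiplied for its threshold level to reach $u\sqrt{(2/n)\ln(p/n)}$. Subsection~\ref{sec:def} introduces the effective loss
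\[
F(r)=\int_0^r\frac{u}{\tau(u)}\,du .
\]
For the Lasso this is Huber's function. For the MCP, SCAD and capped-$\ell_1$ penalties it is first quadratic, then linear, then logarithmic.

Subsection~\ref{sec:entropy} contains the main inequality. Theorem~\ref{thm:entropy} bounds $F(\sqrt{N(w)})$ when $w$ is a residual plus a sum of discrete random vectors. Only the marginal entropy and the second moment of each summand enter, and the dependence among the summands is arbitrary. The proof alternates between revealing one summand and observing $w$ through a Gaussian channel. Using such a channel to trade information against covariance is the idea behind the measure decompositions of \cite{Eldan,EM}.

Subsection~\ref{sec:all} treats arbitrary designs. Theorem~\ref{thm:all} shows that $V_X(\ep)\ge F(\sigma)-o_P(1)$ for every normalized $X$, and that Gaussian designs give equality. So no pattern of collinearity lets a concave penalty gain more from noise than independent columns do. Three corollaries give a design-free prediction bound at every penalty level, a bound that holds for arbitrary null variables, and the largest volume of a $q$-convex hull.

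Subsection~\ref{sec:gauss} treats Gaussian designs with covariance $\Sigma$. It covers the ensembles used in \cite{ZZ} to define $\ell_2$ regularity, taken before column normalization. Theorem~\ref{thm:gauss} shows that minimizing (\ref{loss}) is asymptotically the same as minimizing the deterministic function
\[
F\Big(\sqrt{\sigma^2+\|b-\beta\|_\Sigma^2}\Big)+R(b).
\]
The only effect of sampling on the minimum is to replace the population loss $r^2/2$ by $F(r)$. The proof conditions on part of the solution, which leaves a design with complicated dependence. Theorem~\ref{thm:all} applies because it holds for every design.

\section{Technical Statements of the Main Results}

\subsection{General Assumptions and Definitions}\label{sec:def}

\begin{assumption}\label{a:pen}
The function $\varrho:[0,\infty)\to[0,\infty)$ is fixed, nondecreasing, concave and not identically zero, with $\varrho(0)=0$. It may jump at zero.
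\end{assumption}

\begin{assumption}\label{a:dim}
As $n\to\infty$, $p/n\to\infty$ and $(\ln p)/n\to0$, while $\sigma>0$ is fixed. With
\[
\ell=\sqrt{(2/n)\ln(p/n)},\qquad m=\ell^{-2}=\frac{n}{2\ln(p/n)},
\]
the penalty is $\rho(t)=\ell^2\varrho(|t|/\ell)$.
\end{assumption}

This is the usual scaling, with a threshold level equal to a constant multiple of $\ell$. The number $m$ is the unit of sparsity; $m\to\infty$ and $m=o(n)$. Assumption~\ref{a:pen} is in force throughout. Assumption~\ref{a:dim} is in force in all asymptotic statements.

\begin{definition}
For $x>0$ and $u\ge0$, let
\[
\lam(x)=\inf_{t>0}\Big\{\frac t2+\frac{x\varrho(t)}t\Big\},\qquad
\tau_0(u)=\sup_{t>0}\frac{tu-t^2/2}{\varrho(t)},\qquad \tau(u)=\max\{1,\tau_0(u)\}.
\]
Write $\lam=\lam(1)$, so that $\rho$ has threshold level $\lam\ell$. For $\kappa>0$, let
\[
F_\kappa(r)=\int_0^r u\min\{\kappa,1/\tau_0(u)\}\,du .
\]
The effective loss of $\varrho$ is $F=F_1$. The effective loss of $\varrho/\kappa$ is then $F_\kappa/\kappa$.
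\end{definition}

\begin{proposition}\label{prop:F}
The maps $\lam(\cdot)$ and $\tau_0(\cdot)$ are mutually inverse increasing bijections of $(0,\infty)$. The function $F$ increases strictly to infinity, equals $r^2/2$ for $r\le\lam$, and satisfies $rF'(r)\le2\varrho(r)$. Moreover,
\begin{equation}\label{Fmin}
F(r)=\min_{x\ge1}\Big\{\frac{r^2}{2x}+\int_1^x\frac{\lam(v)^2}{2v^2}\,dv\Big\},
\end{equation}
and the minimum is attained at $x=\tau(r)$. In particular, $F$ is concave in $r^2$.
\end{proposition}

\begin{remark}\label{rem:examples}
Let $\gamma\ge1$ and suppose $\int_0^t(\lam-x/\gamma)_+dx\le\varrho(t)\le\min(\lam t,\gamma\lam^2/2)$. This covers the MCP, the capped-$\ell_1$ penalty, and the SCAD with parameter $\gamma-1$. Both bounds have $\tau_0(u)=\max\{u/\lam,u^2/(\gamma\lam^2)\}$, so
\[
F(r)=\begin{cases}
r^2/2,& r\le\lam,\\
\lam r-\lam^2/2,&\lam\le r\le\gamma\lam,\\
\gamma\lam^2\{1+\ln(r/(\gamma\lam))\}-\lam^2/2,& r\ge\gamma\lam .
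\end{cases}
\]
The $\ell_0$ penalty $(\lam^2/2)1\{t\ne0\}$ has this $F$ with $\gamma=1$, and the Lasso has it with $\gamma=\infty$. For $\varrho(t)=t^q$ with $0<q<1$,
\begin{equation}\label{Cq}
\tau_0(u)=\frac{u^{2-q}}{qC_q},\qquad C_q=\frac{(2-q)^{2-q}}{q(2-2q)^{1-q}},\qquad F_\kappa(r)\uparrow C_qr^q\ \text{ as }\kappa\to\infty .
\end{equation}
\end{remark}

\begin{definition}
A sequence of designs is well spread if
\[
\max_j\|x_j\|_n\le1+o(1),\qquad \min_{\|w\|_n=1}\max_j|\langle x_j,w\rangle_n|\ge(1-o(1))\ell .
\]
For a covariance matrix $\Sigma$, the effective criterion is
\begin{equation}\label{G}
G(b)=F(r(b))+R(b),\qquad r(b)=\big(\sigma^2+\|b-\beta\|_\Sigma^2\big)^{1/2}.
\end{equation}
\end{definition}

By Lemma~\ref{lem:gauss} below, Gaussian designs are well spread in probability. Normalizing their columns preserves this property.

\subsection{An Entropy Inequality}\label{sec:entropy}

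\begin{theorem}\label{thm:entropy}
Let $w\in\R^n$ have finite second moment and finite differential entropy. Let $Y_1,\ldots,Y_k\in\R^n$ be random vectors with finitely many values, with any joint distribution with $w$. Let $h_i,P_i>0$ satisfy $h_i\ge(2/n)H(Y_i)$ and $P_i\ge E\|Y_i\|_n^2$. Then
\begin{equation}\label{main}
F\big(\sqrt{N(w)}\big)\le\frac12E\Big\|w-\sum_{i=1}^kY_i\Big\|_n^2+\sum_{i=1}^kh_i\,\varrho\big(\sqrt{P_i/h_i}\big).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:sharp}
Let $D=E\|w-\sum_iY_i\|_n^2$. For the $\ell_0$ penalty, optimizing (\ref{main}) over $\lam$ gives Shannon's bound $N(w)\le D\exp(\sum_ih_i)$. For the $\ell_1$ penalty it gives $\sqrt{N(w)}\le\sqrt D+\sum_i\sqrt{h_iP_i}$, which is the entropy form of Urysohn's inequality combined with the Gaussian maximal inequality. For every $\varrho$ and every value of $N(w)$, (\ref{main}) is asymptotically attained as $n\to\infty$; see the end of Subsection~\ref{pf:all}.
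\end{remark}

\subsection{The Global Solution for Arbitrary Designs}\label{sec:all}

\begin{theorem}\label{thm:all}
In (i) and (ii), the supremum is over all normalized $n\times p$ designs $X$ and all $\mu\in\R^n$.

(i) For all $r,C>0$,
\[
\limsup_{n\to\infty}\ \sup_{X,\mu}\ \vr\big\{w:\ V_X(w)\le F(r),\ \|w-\mu\|_n\le C\big\}\le r .
\]

(ii) For every $\delta>0$ there is $c>0$ such that, for large $n$,
\[
\sup_{X,\mu}P\big\{V_X(\mu+\ep)\le F(\sigma)-\delta\big\}\le e^{-cn}.
\]

(iii) Let the designs be well spread and $C,\delta>0$. For large $n$, every $w$ with $\|w\|_n\le C$ satisfies $V_X(w)\le F(\|w\|_n)+\delta$, and $O(m)$ greedy steps find a vector $b$ that achieves this bound.

In particular, $\inf_XEV_X(\ep)\to F(\sigma)$, where the infimum is over normalized designs.
\end{theorem}

Thus the largest gain that any design can extract from pure noise is $\sigma^2/2-F(\sigma)$. It vanishes exactly when $\lam\ge\sigma$. This quantity can replace null consistency in a prediction bound.

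\begin{corollary}\label{cor:pred}
For any normalized designs, any $\beta$, any $\eta\in(0,1)$ and any global solution,
\[
(1-\eta)\|X\hb-X\beta\|_n^2\le2R(\beta)+\big\{\sigma^2/\eta-2F_\eta(\sigma/\eta)\big\}+o_P(1).
\]
\end{corollary}

For the MCP, SCAD and capped-$\ell_1$ penalties of Remark~\ref{rem:examples}, the term in braces is zero when $\lam\ge\sigma$ and $\eta\ge\sigma^2/(\gamma\lam^2)$. The next corollary allows the irrelevant variables to be collinear or heavy tailed in any way.

\begin{corollary}\label{cor:null}
Let $S=\supp(\beta)$ and $|S|=o(n)$. Suppose that $X_S$, $X_{S^c}$ and $\ep$ are independent, that $X_S$ has iid centered Gaussian rows with any covariance $\Sigma_{SS}$, and that $X_{S^c}$ is normalized. Then for all $C,\delta>0$, with probability tending to one,
\[
L(b)\ge G(b_S)-\delta\qquad\text{for every $b$ with }L(b)\le C .
\]
\end{corollary}

By Theorem~\ref{thm:all}~(iii), well spread null variables attain this bound after minimization over $b_{S^c}$. In this sense independent Gaussian null variables are least favorable. The last corollary is geometric.

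\begin{corollary}\label{cor:hull}
Let $0<q<1$, let $C_q$ be as in (\ref{Cq}), and let $B_2^n$ be the Euclidean unit ball. If $p/n\to\infty$ and $(\ln p)/n\to0$, then
\[
\sup_{u_1,\ldots,u_p\in B_2^n}\left(\frac{\vol\{\sum_jb_ju_j:\sum_j|b_j|^q\le1\}}{\vol(B_2^n)}\right)^{1/n}
=\frac{1+o(1)}{C_q^{1/q}}\left(\frac{2\ln(p/n)}n\right)^{1/q-1/2}.
\]
\end{corollary}

\subsection{The Global Solution for Correlated Gaussian Designs}\label{sec:gauss}

\begin{assumption}\label{a:gauss}
The rows of $X$ are iid $N(0,\Sigma)$ and independent of $\ep$. The diagonal entries of $\Sigma$ equal one, and $\lam_{\max}(\Sigma)/\lam_{\min}(\Sigma)=(p/n)^{o(1)}$.
\end{assumption}

The only condition on $\beta$ will be $\inf G=O(1)$. It holds if $\|\beta\|_\Sigma=O(1)$, without any sparsity. It also holds if $R(\beta)=O(1)$, for example if $\varrho$ is bounded and $\|\beta\|_0=O(m)$.

\begin{theorem}\label{thm:gauss}
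Suppose that Assumption~\ref{a:gauss} holds and $\inf G=O(1)$. Let $\hb$ be a global solution.

(i) $\inf L=\inf G+o_P(1)$.

(ii) Let $\delta>0$ and let $S$ be a deterministic set with $|S|=O(m)$. With probability tending to one there is $b^0$ with $G(b^0)\le\inf G+\delta$ and $\|(\hb-b^0)_S\|_2\le\delta$.

(iii) Suppose that $r(b)\to r_*$ along every deterministic sequence with $G(b)-\inf G\to0$. Then, in probability,
\begin{align}
\|y-X\hb\|_n&\to\min(r_*,\lam),\label{res}\\
\langle\ep,X\hb-X\beta\rangle_n&\to\sigma^2\{1-1/\tau(r_*)\},\label{df}\\
\|X\hb-X\beta\|_n^2&\to\min(r_*,\lam)^2+\sigma^2\{1-2/\tau(r_*)\}.\label{risk}
\end{align}
\end{theorem}

\begin{remark}
By (\ref{Fmin}), a minimizer $b^0$ of $G$ also minimizes the noiseless criterion
\[
\|b-\beta\|_\Sigma^2/2+\tau(r(b^0))R(b).
\]
There are therefore two phases. If $r_*\le\lam$, the penalty acts at its nominal level and the prediction error is the population value $r_*^2-\sigma^2$. If $r_*>\lam$, the residual stays at $\lam$ whatever the signal, and the penalty on the signal is inflated by $\tau(r_*)$. By (\ref{df}), the fit then spends a fraction $1-1/\tau(r_*)$ of the $n$ degrees of freedom.
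\end{remark}

\begin{remark}
The exponent $o(1)$ in Assumption~\ref{a:gauss} cannot be replaced by any $c\in(0,1)$. Let $\ln n=o(\ln p)$ and $\beta=0$. Let $\Sigma$ be block diagonal, with blocks of size about $p^c$ and correlation $1-\zeta$ within blocks. Bounding the common and the individual parts separately gives
\[
\max_j|\langle x_j,\ep\rangle_n|\le\sigma\ell\big(\sqrt{1-c}+\sqrt\zeta+o_P(1)\big).
\]
For small $\zeta$ and $\lam$ slightly below $\sigma$, the Lasso solution is then zero with probability tending to one. So $\inf L\to\sigma^2/2$, while $\inf G=F(\sigma)<\sigma^2/2$.
\end{remark}

As a working example, take the MCP with $\lam=\sigma$. Let $|S|/m\to\alpha>0$, $\Sigma_{SS}=I$, and $|\beta_j|=a\ell$ on $S=\supp(\beta)$, with $a\ge\gamma\sigma$. Put $r_0^2=\sigma^2+\alpha a^2$ and suppose $r_0\ge\gamma\sigma$. For $b$ with $\|b-\beta\|_2^2=x\|\beta\|_2^2$, the inequality $\varrho(|t|)\ge\varrho(a)\{1-(1-t/a)^2\}$ gives $R(b)\ge(1-x)_+R(\beta)$. Since $F$ is concave in $r^2$, the minimum of $G$ is decided by comparing $G(\beta)$ with $G(0)$. The first is smaller in the limit exactly when
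\begin{equation}\label{threshold}
\alpha<\ln(r_0^2/\sigma^2)-2(\ln\gamma-1+1/\gamma).
\end{equation}
Under (\ref{threshold}), Corollary~\ref{cor:null} gives $\|\hb_S-\beta\|_2\to0$ in probability, whatever the null variables are. If the inequality is reversed and $\Sigma=I$, the prediction error tends to $2\sigma^2(1-\gamma\sigma^2/r_0^2)$ by (\ref{risk}). At $\gamma=1$, (\ref{threshold}) is the threshold found in \cite{RXZ} for binary signals and independent columns. The second term is the price of the smaller concavity $1/\gamma$.

Theorem~\ref{thm:gauss} has limits. Its errors are additive $o_P(1)$ terms, so it does not address exact support recovery. It does not give the $\ell_2$ norm of the falsely selected coefficients, and it does not assert that the global solution can be computed efficiently when $\beta\ne0$.

\section{Technical Proofs}

We start with some elementary facts and two lemmas. By concavity, $\varrho$ is subadditive and $\varrho(t)/t$ is nonincreasing. Rescaling $b$ in the definition of $V_X$ gives
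\begin{equation}\label{scale}
V_X(\alpha w)\ge\min(1,\alpha^2)V_X(w)\quad(\alpha>0),\qquad V_{\alpha X}(w)\ge V_X(w)/\alpha\quad(\alpha\ge1).
\end{equation}
The function $\sqrt{2V_X}$ is $1$-Lipschitz for $\|\cdot\|_n$, being an infimum of such functions. For fixed $K$, uniformly in $0<h\le Km$,
\begin{equation}\label{binom}
\sum_{i\le h}\binom pi\le(ep/h)^h=(p/n)^h(en/h)^h\le\exp\{hn/(2m)+o(n)\}.
\end{equation}

The first lemma is Maurey's random rounding \cite{Pisier}. A grid vector of mesh $\theta$ is an element of $\theta\ell\,\Z^p$. Such a vector satisfies $\|b\|_0\le mR(b)/\varrho(\theta)$.

\begin{lemma}\label{lem:round}
Let $\theta>0$ and $\omega=\theta^2/\varrho(\theta)$, so that $\omega\to0$ as $\theta\to0$. For every $b$ there is a random grid vector $\tb$ with independent coordinates such that
\[
E\tb=b,\qquad ER(\tb)\le R(b),\qquad \sum_j\Var(\tb_j)\le\omega R(b).
\]
If $\max_j\|x_j\|_n\le2$ and $\omega\le1$, then for any response vector some realization satisfies
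\begin{equation}\label{round}
L(\tb)+\omega^{-1/2}\|\tb-b\|_2^2\le(1+3\sqrt\omega)L(b).
\end{equation}
\end{lemma}

\begin{proof}
Round each coordinate to one of its two neighbors on the grid, without bias. The sign does not reverse, so Jensen's inequality gives $E\rho(\tb_j)\le\rho(b_j)$. Also $\Var(\tb_j)\le\theta\ell\min(|b_j|,\theta\ell)\le\omega\rho(b_j)$. The left side of (\ref{round}) therefore has mean at most $L(b)+(2\omega+\sqrt\omega)R(b)$.
\end{proof}

Under Assumption~\ref{a:gauss} we put $M=\max\{\lam_{\max}(\Sigma),1/\lam_{\min}(\Sigma),\ln(p/n)\}$. Then $M\to\infty$ and $m\ln M=o(n)$.

\begin{lemma}\label{lem:gauss}
Under Assumption~\ref{a:gauss}, the designs are well spread in probability. Moreover, for every $K$ there is $c>0$ such that, with probability tending to one, $\|Xb\|_n\ge c\|b\|_\Sigma$ for all $b$ with $\|b\|_0\le Km$.
\end{lemma}

\begin{proof}
The bound on the column norms follows from $P\{\|x_j\|_n>1+\delta\}\le e^{-n\delta^2/2}$. For the lower bound we use the standard net argument from the proof of Dvoretzky's theorem. Let $k=\lceil Mn\rceil$, and let $T(w)$ be the average of the $k$ largest of the numbers $|x_j^\top w|$. This is a seminorm. For $\|w\|_2=1$ the vector $g=X^\top w$ is $N(0,\Sigma)$, so $T_0=ET(w)$ does not depend on $w$.

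Fix $\delta\in(0,1/4)$. Let $t=(1-\delta)\sqrt{2\ln(p/n)}$ and $Q=\#\{j:g_j>t\}$. For large $n$, $EQ\ge n(p/n)^\delta$, which is of larger order than $k$. For every integer $d\ge1$ we have $\sum_{i,j}\Sigma_{ij}^d\le Mp$. Expanding the indicator in Hermite polynomials then gives $\Var(Q)\le M\,EQ$. Hence $P(Q\ge k)\to1$ and $T_0\ge(1-o(1))t$.

As a function of $\Sigma^{-1/2}g$, $T(w)$ has Lipschitz constant at most $\sqrt{M/k}\le n^{-1/2}$. So $P\{|T(w)-T_0|>\delta T_0\}\le2e^{-n\delta^2T_0^2/2}$. Since $T_0\to\infty$, we may take a union bound over a $\delta$-net of the sphere with at most $(3/\delta)^n$ points. On the whole sphere this gives first $T\le T_0(1+\delta)/(1-\delta)$ and then $T\ge(1-4\delta)T_0$. As $\max_j|x_j^\top w|\ge T(w)$, the designs are well spread.

For the last claim, choose $c,C$ so that $\chi_n^2/n\in[4c^2,C^2]$ with probability at least $1-e^{-Kn}$ for large $n$. On each support of size at most $Km$, take a net of the sphere $\|b\|_\Sigma=1$ with mesh $c/(2C)$. By (\ref{binom}) the nets have at most $\exp\{Kn/2+o(n)\}$ points in total. With probability tending to one, $2c\le\|Xb\|_n\le C$ at all of them, and then $c\le\|Xb\|_n\le2C$ on all the spheres.
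\end{proof}

\subsection{Proof of Proposition~\ref{prop:F}}

The function $\lam(x)$ is concave and nondecreasing, and tends to zero with $x$. Since $\varrho(t)\ge\varrho(1)\min(t,1)$, we have $\lam(x)\ge\min\{x\varrho(1),\sqrt{2x\varrho(1)}\}$. So $\lam(\cdot)$ is an increasing bijection of $(0,\infty)$. Both $u\le\lam(x)$ and $\tau_0(u)\le x$ say that $tu-t^2/2\le x\varrho(t)$ for all $t>0$. Hence $\tau_0$ is its inverse. In particular $\tau(u)=1$ for $u\le\lam$, and $\tau(u)=O(u^2)$ at infinity, so $F$ is unbounded.

Taking $t=u$ gives $\tau(u)\ge u^2/(2\varrho(u))$, that is, $uF'(u)\le2\varrho(u)$. The expression in (\ref{Fmin}) has derivative $\{\lam(x)^2-r^2\}/(2x^2)$ in $x$, so it is minimized at $x=\tau(r)$. The minimum vanishes at $r=0$ and has derivative $r/\tau(r)$ in $r$. It therefore equals $F(r)$. \qed

\subsection{Proof of Theorem~\ref{thm:entropy}}

The function $x\mapsto\varrho(\sqrt x)$ is concave and nondecreasing. Let $a_i+d_ix$ be a supporting line at $x=P_i/h_i$. Then
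\begin{equation}\label{tangent}
\varrho(t)\le a_i+d_it^2\quad(t\ge0),\qquad h_i\varrho\big(\sqrt{P_i/h_i}\big)=a_ih_i+d_iP_i .
\end{equation}
Here $d_i\ge0$, and $a_i>0$ because $\varrho(t)\ge\varrho(1)t$ for $t\le1$. Relabel so that $a_1d_1\ge\cdots\ge a_kd_k$, and put
\[
\chi_j=1+\sum_{i\le j}\frac{P_i}{2a_i},\qquad 0\le j\le k .
\]

Let $Y_0=w-\sum_{i\ge1}Y_i$. For a $\sigma$-field $\cF$ generated by observations with $I(w;\cF)<\infty$, define
\[
N(\cF)=N(w)e^{-2I(w;\cF)/n},\qquad
\Psi(\cF)=\frac12E\|Y_0-E[Y_0|\cF]\|_n^2+\frac2n\sum_{i=1}^ka_iH(Y_i|\cF).
\]
Both are deterministic numbers that do not increase when $\cF$ grows. The Gaussian law maximizes entropy for a given second moment, so
\begin{equation}\label{maxent}
N(\cF)\le E\|w-E[w|\cF]\|_n^2 .
\end{equation}
We enlarge $\cF$ in two ways and compare the decrease of $\Psi$ with that of $N$.

\medskip\noindent\emph{Step 1: revealing a summand.} Let $\cF'=\cF\vee\sigma(Y_j)$. Since $I(w;Y_j|\cF)\le H(Y_j|\cF)$,
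\begin{equation}\label{move1}
\Psi(\cF)-\Psi(\cF')\ge a_j\ln\{N(\cF)/N(\cF')\}.
\end{equation}

\noindent\emph{Step 2: observing $w$ in Gaussian noise.} Suppose that $Y_{j+1},\ldots,Y_k$ are $\cF$-measurable and $0<\nu\le N(\cF)$. We claim that, on an extension of the probability space, there is $\cF'\supseteq\cF$ with
\begin{equation}\label{move2}
N(\cF')=\nu,\qquad\Psi(\cF)-\Psi(\cF')\ge\frac{N(\cF)-\nu}{2\chi_j}.
\end{equation}
Let $B$ be a standard Brownian motion in $\R^n$, independent of all variables introduced so far. Let $\cF_s$ be generated by $\cF$ and $(tw+B_t)_{t\le s}$. Put
\[
w_t=E[w|\cF_t],\qquad v(t)=E\|w-w_t\|_n^2,\qquad c_i(t)=E\langle Y_i,w-w_t\rangle_n .
\]
We have $c_i=0$ for $i>j$, so $c_0+c_1+\cdots+c_j=v$.

We use two classical facts about this channel, both valid for any $w$ with finite second moment. The first \cite{Duncan,GSV} is that the mutual information up to time $s$ is half the time integral of the mean squared error. Applied conditionally on $\cF$, it gives
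\[
\frac2nI(w;\cF_s|\cF)=\int_0^sv(t)\,dt .
\]
Hence $N(\cF_s)$ is absolutely continuous, and by (\ref{maxent})
\begin{equation}\label{Nrate}
-\frac d{ds}N(\cF_s)=v(s)N(\cF_s)\le v(s)^2 .
\end{equation}
Also $N(\cF_s)\le v(s)\le1/s$. So there is a finite deterministic $s$ with $N(\cF_s)=\nu$, and we take $\cF'=\cF_s$.

Given $w$ and $\cF$, the new observations are independent of $Y_i$. Therefore $I(Y_i;\cF_s|\cF)=I(w;\cF_s|\cF)-I(w;\cF_s|\cF,Y_i)$. Apply the same fact to the last term, and then the Pythagorean identity. For $1\le i\le j$ this gives
\begin{equation}\label{Hrate}
\frac2n\big\{H(Y_i|\cF)-H(Y_i|\cF_s)\big\}=\int_0^sE\big\|E[w|\cF_t,Y_i]-w_t\big\|_n^2\,dt\ge\int_0^s\frac{c_i(t)^2}{P_i}\,dt .
\end{equation}
The inequality is Cauchy--Schwarz, applied to $c_i(t)=E\langle Y_i,E[w|\cF_t,Y_i]-w_t\rangle_n$.

The second fact \cite{LS} is that the innovation process $\widetilde B_s=B_s+\int_0^s(w-w_t)dt$ is a Brownian motion for the filtration $(\cF_s)$. The function $c_0$ is deterministic and bounded. Let $J=\int_0^sc_0(t)\,d\widetilde B_t$. Then $J$ is $\cF_s$-measurable, $E[J|\cF]=0$, and $E\|J\|_n^2=\int_0^sc_0^2$. Since $B$ is independent of $Y_0$, also $E\langle Y_0,J\rangle_n=\int_0^sc_0^2$. Using $E[Y_0|\cF]+J$ as an estimator of $Y_0$, we get
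\begin{equation}\label{Drate}
E\|Y_0-E[Y_0|\cF]\|_n^2-E\|Y_0-E[Y_0|\cF_s]\|_n^2\ge\int_0^sc_0(t)^2dt .
\end{equation}
By (\ref{Hrate}), (\ref{Drate}) and Cauchy--Schwarz,
\[
\Psi(\cF)-\Psi(\cF_s)\ge\int_0^s\Big\{\frac{c_0^2}2+\sum_{i=1}^j\frac{a_ic_i^2}{P_i}\Big\}dt
\ge\int_0^s\frac{(c_0+\cdots+c_j)^2}{2+\sum_{i=1}^jP_i/a_i}\,dt=\int_0^s\frac{v^2}{2\chi_j}\,dt .
\]
Together with (\ref{Nrate}), this proves (\ref{move2}).

\medskip\noindent\emph{Step 3: alternating the two operations.} Let $\cG_k$ be trivial. For $j=k,\ldots,1$, write $N_j=N(\cG_j)$ and construct $\cG_{j-1}$ as follows. First apply Step 2 with $\nu=\nu_j=\min(N_j,2a_j\chi_j)$, and then reveal $Y_j$. Put $N_0=N(\cG_0)$. We have $N_{j-1}\le\nu_j\le N_j$, and by (\ref{move1}) and (\ref{move2})
\[
\Psi(\cG_j)-\Psi(\cG_{j-1})\ge\frac{N_j-\nu_j}{2\chi_j}+a_j\ln\frac{\nu_j}{N_{j-1}}
=\int_{N_{j-1}}^{N_j}\max\Big\{\frac1{2\chi_j},\frac{a_j}x\Big\}dx=:I_j .
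\]
All of $Y_1,\ldots,Y_k$ are $\cG_0$-measurable, so $\Psi(\cG_0)\ge N_0/2$ by (\ref{maxent}). Summing over $j$ gives
\begin{equation}\label{sum}
\frac12E\|Y_0\|_n^2+\sum_{j=1}^ka_jh_j\ge\Psi(\cG_k)\ge\frac{N_0}2+\sum_{j=1}^kI_j .
\end{equation}

\noindent\emph{Step 4: comparison with $F$.} We define $1=\xi_0\le\xi_1\le\cdots\le\xi_k$ with $\xi_j\le\chi_j$. Given $\xi_{j-1}$, let
\[
g(x)=\min_{\xi_{j-1}\le\xi\le\chi_j}\Big\{\frac x{2\xi}+a_j\ln\frac{\xi}{\xi_{j-1}}\Big\}.
\]
The minimizer $\xi(x)$ is the point of $[\xi_{j-1},\chi_j]$ nearest to $x/(2a_j)$. Hence $g'(x)=1/(2\xi(x))\le\max\{1/(2\chi_j),a_j/x\}$. Also $g(x)\le x/(2\xi_{j-1})$. With $\xi_j=\xi(N_j)$,
\[
\frac{N_j}{2\xi_j}+a_j\ln\frac{\xi_j}{\xi_{j-1}}=g(N_j)\le g(N_{j-1})+I_j\le\frac{N_{j-1}}{2\xi_{j-1}}+I_j .
\]
Summing, we obtain a lower bound of the Crisanti--Sommers form \cite{CS}:
\begin{equation}\label{cs}
\frac{N_0}2+\sum_jI_j\ge\frac{N(w)}{2\xi_k}+\sum_ja_j\ln\frac{\xi_j}{\xi_{j-1}} .
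\end{equation}
The numbers $a_jd_j$ are nonnegative and nonincreasing, $\chi_j\ge\xi_j$, and $\chi_0=\xi_0$. Summation by parts gives
\begin{equation}\label{abel}
\sum_jd_jP_j=\sum_j2a_jd_j(\chi_j-\chi_{j-1})\ge\sum_j2a_jd_j(\xi_j-\xi_{j-1}).
\end{equation}
By (\ref{tangent}), for every $j$ and $x>0$,
\[
\lam(x)^2\le\Big(\inf_{t>0}\{t(1/2+xd_j)+xa_j/t\}\Big)^2=2xa_j+4x^2a_jd_j .
\]
Combining (\ref{tangent}) and (\ref{sum})--(\ref{abel}), the right side of (\ref{main}) is at least
\[
\frac{N(w)}{2\xi_k}+\sum_j\int_{\xi_{j-1}}^{\xi_j}\Big(\frac{a_j}x+2a_jd_j\Big)dx
\ge\frac{N(w)}{2\xi_k}+\int_1^{\xi_k}\frac{\lam(x)^2}{2x^2}\,dx .
\]
By (\ref{Fmin}), this is at least $F(\sqrt{N(w)})$. \qed

\subsection{Proof of Theorem~\ref{thm:all}}\label{pf:all}

(i) Fix $r<r_1<r_2$. All estimates below are uniform in $X$ and $\mu$. By Lemma~\ref{lem:round} we can fix a mesh $\theta$ so small that every $w$ with $V_X(w)\le F(r)$ has a grid vector $b$ with
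\[
\|w-Xb\|_n^2/2+R(b)+\theta^2/2\le F(r_1).
\]
Then $\|b\|_0\le Km$, where $K=F(r_1)/\varrho(\theta)$.

Let $U=\{j:|b_j|>r_2\ell\}$ and let $\Pi$ be the orthogonal projection onto the span of $\{x_j:j\in U\}$. The ball $\{\Pi w:\|w-\mu\|_n\le C\}$ has a $\theta$-net with at most $(1+2C/\theta)^{Km}=e^{o(n)}$ points. For a suitable net point $z$,
\begin{equation}\label{decomp}
w=z+\sum_{j\notin U}b_j(I-\Pi)x_j+e,\qquad
\frac{\|e\|_n^2}2+\sum_{j\notin U}\rho(b_j)\le F(r_1)-\frac{|U|}m\varrho(r_2).
\end{equation}
Here $e=(\Pi w-z)+(I-\Pi)(w-Xb)$, and its two terms are orthogonal.

Split $\{1,\ldots,p\}$ into $n$ groups of size at most $\lceil p/n\rceil$. The \emph{pattern} of $b$ is the multiset of pairs (group of $j$, value of $b_j$) over $j\in\supp(b)\setminus U$. There are $O(n)$ possible pairs, and a pattern has at most $Km=o(n)$ elements. So there are $e^{o(n)}$ patterns.

Fix $U$, $z$ and a pattern with values $t_1,\ldots,t_k$. Let $A$ be the set of all points $z+\sum_it_i(I-\Pi)x_{J_i}+e$ in which each $J_i$ lies in its prescribed group and $e$ satisfies the bound in (\ref{decomp}). It is a finite union of balls. If $\vol(A)>0$, let $w$ be uniform on $A$ and choose the $J_i$ as measurable functions of $w$. Apply Theorem~\ref{thm:entropy} to $w-z$, with
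\[
Y_i=t_i(I-\Pi)x_{J_i},\qquad P_i=t_i^2,\qquad h_i=(2/n)\ln\lceil p/n\rceil .
\]
Since $\ell^2\le h_i\le(1+o(1))\ell^2$, we have $h_i\varrho(\sqrt{P_i/h_i})\le(1+o(1))\rho(t_i)$. For large $n$ it follows that
\[
F(\vr(A))\le F(r_2)-\frac{|U|}m\varrho(r_2)\le F\big(r_2e^{-|U|/(2m)}\big).
\]
The last step uses $uF'(u)\le2\varrho(r_2)$ for $u\le r_2$. Thus
\[
\vol(A)\le(2\pi e\,r_2^2)^{n/2}\exp\{-|U|n/(2m)\}.
\]
Sum over $U$ by (\ref{binom}), and over $z$ and the pattern. The set in (i) then has volume at most $(2\pi e\,r_2^2)^{n/2}e^{o(n)}$. Let $r_2\downarrow r$.

\medskip
(ii) Choose $r\in(0,\sigma)$ with $F(r)\ge F(\sigma)-\delta$, and apply (i) with $C=2\sigma$. Among sets of a given volume, a ball centered at $\mu$ has the largest $N(\mu,\sigma^2I)$ measure. The probability is therefore at most $P\{\|\ep\|_n>2\sigma\}+P\{\|\ep\|_n\le r+o(1)\}$, which is exponentially small.

By (\ref{scale}), $V_X(rz)$ is nondecreasing in $r$. Applying (ii) at finitely many noise levels gives the following version. For $C,\delta>0$ there is $c>0$ such that, for large $n$, all normalized $X$ and $z\sim N(0,I_n)$,
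\begin{equation}\label{uniform}
P\big\{V_X(rz)\ge F(\min(r,C))-\delta\ \text{ for all }r\ge0\big\}\ge1-e^{-cn}.
\end{equation}

(iii) Fix $\zeta\in(0,1)$. By the definition of $\tau_0$, continuity and compactness, there are a finite set $\mathcal T\subset(0,\infty)$ and $\epsilon>0$ such that every $u\in[\lam,C]$ has a $t\in\mathcal T$ with
\[
(1-\epsilon)tu-(1+\epsilon)t^2/2\ge(1-\zeta)\tau(u)\varrho(t).
\]
Start with the residual $w$. While its norm $u$ exceeds $\lam$, choose the column $x_j$ with the largest absolute inner product with it, and subtract $\pm t\ell x_j$ with the matching sign. Since the designs are well spread, for large $n$ the new norm $u'$ satisfies $u^2-u'^2\ge2(1-\zeta)\tau(u)\rho(t\ell)$. As $\tau$ is nondecreasing,
\[
F(u)-F(u')\ge\frac{u^2-u'^2}{2\tau(u)}\ge(1-\zeta)\rho(t\ell).
\]
The procedure therefore stops after $O(m)$ steps, at a norm $u\le\lam$, where $F(u)=u^2/2$. The final value of $u^2/2$ plus the sum of $\rho(t\ell)$ over all steps is at most $F(\|w\|_n)/(1-\zeta)$. By subadditivity this bounds the penalized loss of the sum of the steps, which proves (iii). The limit of $\inf_XEV_X(\ep)$ follows from (ii), (iii), Lemma~\ref{lem:gauss} and $0\le V_X(\ep)\le\|\ep\|_n^2/2$.

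To verify the last claim of Remark~\ref{rem:sharp}, take normalized well spread designs and split the ball $\{\|w\|_n\le r\}$ according to the pattern of the greedy steps. The largest part has volume radius $r-o(1)$. Let $w$ be uniform on that part, and let the $Y_i$ be the steps, ordered by the pattern. Then $N(w)\to r^2$, and the right side of (\ref{main}) is at most $F(r)/(1-\zeta)+o(1)$. \qed

\subsection{Proofs of Corollaries~\ref{cor:pred}, \ref{cor:null} and \ref{cor:hull}}

\emph{Corollary~\ref{cor:pred}.} Let $\Delta=X\hb-X\beta$. Theorem~\ref{thm:all}~(ii), with penalty $\varrho/\eta$, mean $X\beta$ and noise $\ep/\eta$, gives
\[
(\eta/2)\|\ep/\eta-\Delta\|_n^2+R(\hb)\ge F_\eta(\sigma/\eta)-o_P(1).
\]
Expanding the square,
\[
\langle\ep,\Delta\rangle_n-R(\hb)\le\eta\|\Delta\|_n^2/2+\sigma^2/(2\eta)-F_\eta(\sigma/\eta)+o_P(1).
\]
Since $L(\hb)\le L(\beta)+o_P(1)$, the left side is at least $\|\Delta\|_n^2/2-R(\beta)-o_P(1)$. \qed

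\medskip\noindent
\emph{Corollary~\ref{cor:null}.} Assume $\delta<1$ and condition on $X_{S^c}$, padded with zero columns. We can write $y-Xb_S=r(b_S)Zv$, where $Z$ is a standard Gaussian $n\times(|S|+1)$ matrix and $v$ is a unit vector depending on $b_S$. Choose $C'$ with $F(C')>C+1$. Apply (\ref{uniform}), with $C'$ and $\delta/2$, at the $e^{o(n)}$ points of a net of unit vectors of small fixed mesh. With probability tending to one, $Z$ has operator norm at most $2\sqrt n$. The Lipschitz property of $\sqrt{2V}$ for $r\le C'$, and monotonicity for $r>C'$, then give
\[
V_{X_{S^c}}(rZv)\ge F(\min(r,C'))-\delta\qquad\text{for all $r$ and $v$}.
\]
Hence $L(b)\ge R(b_S)+F(\min\{r(b_S),C'\})-\delta$. If $L(b)\le C$, this forces $r(b_S)<C'$. \qed

\medskip\noindent
\emph{Corollary~\ref{cor:hull}.} Let $x_j=\sqrt n\,u_j$ and $\varrho(t)=t^q$, so that $R(b)=\ell^{2-q}\sum_j|b_j|^q$. By scaling, we must show that the largest volume radius of $A=\{Xb:R(b)\le C_q\}$ tends to one.

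Use Lemma~\ref{lem:round} with a large mesh $\theta$, and Markov's inequality. Each point of $A$ is within distance $(3\omega C_q)^{1/2}$ of a point $\theta\ell Xz$, where $z\in\Z^p$ and $\sum_j|z_j|^q\le h=3C_q\theta^{-q}m$. Such a $z$ has at most $h$ nonzero entries. On a given support there are at most $e^h(\sum_{i\in\Z}e^{-|i|^q})^h=e^{o(n)}$ of them. By (\ref{binom}), $A$ is covered by $\exp\{3C_q\theta^{-q}n/2+o(n)\}$ balls of bounded radius. Given $r>1$, choose $\kappa$ with $F_\kappa(r)\ge C_q$, which is possible by (\ref{Cq}). Theorem~\ref{thm:all}~(i) for the penalty $\varrho/\kappa$, applied in each ball, gives $\limsup\vr(A)\le r\exp(3C_q\theta^{-q}/2)$. Let $r\downarrow1$ and $\theta\to\infty$.

Conversely, take normalized well spread designs and a large $\kappa$. By Theorem~\ref{thm:all}~(iii), every $w$ with $\|w\|_n=1$ has a vector $b$ with $\kappa\|w-Xb\|_n^2/2+R(b)\le C_q+o(1)$. Its residual has norm at most $\zeta=(3C_q/\kappa)^{1/2}$. Iterate on the residual, using the homogeneity and subadditivity of $R$. This gives $w=Xb$ with $R(b)\le(C_q+o(1))/(1-\zeta^q)$. Since $\zeta$ is arbitrarily small, $A$ contains a ball of radius $1-o(1)$. \qed

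\subsection{Proof of Theorem~\ref{thm:gauss}}

\emph{Upper bound.} Take a deterministic $b^*$ with $G(b^*)\le\inf G+o(1)$. Then $r(b^*)=O(1)$ and $\|y-Xb^*\|_n=r(b^*)+o_P(1)$. By subadditivity, Lemma~\ref{lem:gauss} and Theorem~\ref{thm:all}~(iii),
\begin{equation}\label{upper}
\inf L\le R(b^*)+V_X(y-Xb^*)\le\inf G+o_P(1).
\end{equation}

\noindent\emph{Lower bound.} Fix $C_0,\theta,\delta>0$ and the set $S$. We claim that, with probability tending to one, every grid vector $b$ of mesh $\theta$ with $L(b)\le C_0$ has a vector $b^0$ with
\begin{equation}\label{claim}
b^0_S=b_S,\qquad G(b^0)\le L(b)+\delta .
\end{equation}
Parts (i) and (ii) follow by applying this to the rounding (\ref{round}) of $\hb$ with a small mesh, and using (\ref{upper}).

Rounding $b^*$ by Lemma~\ref{lem:round} gives a deterministic grid vector $\bar b$ with $R(\bar b)+r(\bar b)=O(1)$. If $L(b)\le C_0$, then $|S\cup\supp(b)\cup\supp(\bar b)|\le Km$ for a constant $K$. Also $\|X(b-\bar b)\|_n\le\sqrt{2C_0}+\|y-X\bar b\|_n$. By Lemma~\ref{lem:gauss}, with probability tending to one all such $b$ have $\|b-\bar b\|_\Sigma$ bounded by a constant. For large $n$ they therefore satisfy
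\begin{equation}\label{class}
|S\cup\supp(b)\cup\supp(\bar b)|\le Km,\qquad\|b-\bar b\|_2\le M .
\end{equation}

To each grid vector satisfying (\ref{class}) we attach a \emph{core} $b^0$ by a deterministic rule, in the manner of the encoding argument of \cite{KW}. Start with
\[
A_1=S\cup\supp(\bar b)\cup\{j:|b_j|>M^2\ell\}.
\]
Given $A_i$, put $g^{(i)}=\Sigma(\beta-b_{A_i})$ and $Q_i=\{j:|g^{(i)}_j|>\ell/M^3\}$. If more than $m/M^{10}$ elements of $\supp(b)\setminus A_i$ lie in $Q_i$, add them all to obtain $A_{i+1}$. Otherwise stop, and set $b^0=b_{A_i}$, $b'=b-b^0$ and $g=g^{(i)}$. The set is enlarged at most $KM^{10}$ times.

Since $b_{A_i}-\bar b=(b-\bar b)_{A_i}$, we have $\|g^{(i)}\|_2\le\sqrt M\{O(1)+M^{3/2}\}\le2M^2$. Hence $|Q_i|\le4M^{10}m$. At the last round, splitting the sum according to membership in $Q_i$ gives
\begin{equation}\label{orth}
|g^\top b'|\le Km\cdot\frac{\ell}{M^3}\cdot M^2\ell+2M^2\cdot M^2\ell\cdot\frac{\sqrt m}{M^5}=\frac{K+2}M .
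\end{equation}

There are only $e^{o(n)}$ possible cores. Indeed, the rule can be replayed, and $b^0$ recovered, from the following three items.
\begin{itemize}
\item The set $A_1$. It has at most $m/M^2$ elements outside $S\cup\supp(\bar b)$, so there are $e^{o(n)}$ choices by (\ref{binom}).
\item The integers $(b_j-\bar b_j)/(\theta\ell)$, listed in the order in which the indices enter, with ties broken by index. This list has length at most $Km$ and $\ell_1$ norm at most $\sqrt KMm/\theta$. There are $e^{O(m\ln M)}$ choices.
\item A binary string marking, round by round, the elements of $Q_i$ that are added. It has length at most $4KM^{20}m$ and at most $Km$ ones. There are $e^{O(m\ln M)}$ choices.
\end{itemize}

Now fix a core $b^0$. Write $r=r(b^0)\ge\sigma$ and $w=y-Xb^0\sim N(0,r^2I_n)$. The covariance of $X_{ij}$ and $w_i$ is $g_j$. Therefore $X'=X-wg^\top/r^2$ is independent of $w$, and its entries have variance at most one. Choose $C$ with $F(C)>4C_0+1$, and let $\zeta\in(0,1)$. With probability at least $1-pe^{-n\zeta^2/2}$, the matrix $X'/(1+\zeta)$ is normalized. Apply (\ref{uniform}) conditionally on $X'$, and use (\ref{scale}). With probability at least $1-e^{-cn}$,
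\[
V_{X'}(w)\ge\{F(\min(r,C))-\zeta\}/(1+\zeta),
\]
where $c>0$ does not depend on the core. With probability tending to one, this holds for all cores simultaneously.

For any $b$ with core $b^0$ we have $y-Xb=\alpha w-X'b'$, where $\alpha=1-g^\top b'/r^2$. By (\ref{orth}), $\alpha\to1$ uniformly. Since $b^0$ and $b'$ have disjoint supports, (\ref{scale}) gives
\[
L(b)\ge R(b^0)+V_{X'}(\alpha w)\ge R(b^0)+\frac{1-o(1)}{1+\zeta}\big\{F(\min(r,C))-\zeta\big\}.
\]
If $L(b)\le C_0$, the choice of $C$ forces $r<C$. Taking $\zeta$ small proves (\ref{claim}).

\medskip\noindent\emph{Part (iii).} Write $\ep=\sigma z$ and $\hat e=y-X\hb$. For fixed $(s,\kappa)$ near $(\sigma,1)$, let
\[
L_{s,\kappa}(b)=\frac\kappa2\|X(\beta-b)+sz\|_n^2+R(b),\qquad
G_{s,\kappa}(b)=F_\kappa\Big(\sqrt{s^2+\|b-\beta\|_\Sigma^2}\Big)+R(b).
\]
Part (i), with noise level $s$ and penalty $\varrho/\kappa$, gives $L_{s,\kappa}(\hb)\ge\inf G_{s,\kappa}-o_P(1)$.

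The function $F_\kappa(\sqrt{s^2+d^2})$ is continuously differentiable in $(s,\kappa,d)$. At $(s,\kappa)=(\sigma,1)$, with $r^2=\sigma^2+d^2$, its derivatives in $s$ and $\kappa$ are $\sigma/\tau(r)$ and $\min(r,\lam)^2/2$. Put $h=|s-\sigma|+|\kappa-1|$. Near-minimizers of $G_{s,\kappa}$ have $\|b-\beta\|_\Sigma$ bounded uniformly for small $h$, so they minimize $G$ up to $O(h)+o(1)$. By the hypothesis of (iii), their values of $r(b)$ tend to $r_*$ when $n\to\infty$ and then $h\to0$. Consequently
\[
\liminf_{n\to\infty}\big(\inf G_{s,\kappa}-\inf G\big)\ge(s-\sigma)\frac{\sigma}{\tau(r_*)}+(\kappa-1)\frac{\min(r_*,\lam)^2}2-o(h).
\]
On the other hand, $L(\hb)=\inf G+o_P(1)$, and
\[
L_{\sigma,\kappa}(\hb)-L(\hb)=\frac{\kappa-1}2\|\hat e\|_n^2,\qquad
L_{s,1}(\hb)-L(\hb)=(s-\sigma)\langle z,\hat e\rangle_n+\frac{(s-\sigma)^2}2\|z\|_n^2 .
\]
Take small perturbations of both signs. This gives $\|\hat e\|_n\to\min(r_*,\lam)$ and $\langle\ep,\hat e\rangle_n\to\sigma^2/\tau(r_*)$ in probability. Since $X\hb-X\beta=\ep-\hat e$, the limits (\ref{res})--(\ref{risk}) follow. \qed

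\end{document}
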